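# MODULI OF CONTINUITY AND CONTROL-UNIFORM FINITE ELEMENT ERROR ESTIMATES FOR GRADIENTS IN OPTIMAL CONTROL OF THE OBSTACLE PROBLEM WITH GENERIC LOADS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study optimal control of the obstacle problem in dimension $d\ge2$, with bounded data and an objective of tracking type. The controls are finite-dimensional or, if $d\ge 3$, distributed and sufficiently smooth. We prove that adding almost any fixed continuous function to the load, in the sense of prevalence, makes the reduced objective continuously differentiable at every control. On bounded sets, its gradient is Hölder continuous with every exponent below $\min\{1,(d-2)/2\}$ if $d\ge3$, and it has modulus $1/|\log t|$ if $d=2$. Adjoint states obtained from discrete states of pointwise accuracy $\varepsilon$ converge in $H^1$, uniformly on bounded sets of controls. The rate is any power of $\varepsilon$ below $1/4$ if $d\geq3$, and $|\log\varepsilon|^{-1/2}$ if $d=2$. No nondegeneracy condition and no assumption on the free boundary is used. For $d=2,3$, the logarithmic bounds and the limiting exponents are optimal.

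**Key words.** obstacle problem, optimal control, generic regularity, prevalence, adjoint state, error estimates

**AMS subject classifications.** 35R35, 49J40, 49J52, 49K40, 65N15

## 1. Introduction

Let $\Omega\subseteq\mathbb R^d$, $d\ge2$, be open and bounded. Let $\psi\in H^1(\Omega)$ be bounded from above and such that $K_\psi:=\{z\in H_0^1(\Omega)\mid z\ge\psi\}$ is nonempty. For a load $\zeta\in H^{-1}(\Omega)$, let $y(\zeta)$ solve

$$\text{Find } y\in K_\psi:\quad\langle-\Delta y-\zeta,z-y\rangle\ge0\quad\forall\,z\in K_\psi.\tag{COP}$$

Given a control operator $f\colon U\to L^\infty(\Omega)$ and a fixed function $\xi$, we study

$$\min_{u\in U}\ \hat J(u):=J(S(u),u),\qquad S(u):=y(f(u)+\xi).\tag{OCP}$$

The map $\zeta\mapsto y(\zeta)$ is directionally differentiable, and it is Gâteaux differentiable on a dense set [11]. It fails to be differentiable exactly where the weakly active set has positive capacity [15, Lem. 2.6]. For this reason, (OCP) is usually treated with generalized derivatives [2, 4, 14, 15].

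Rauls-Ehlert and Ulbrich [16] approximate a Clarke subgradient of $\hat J$ at one fixed control, starting from discrete states of pointwise accuracy $\varepsilon$. They obtain a convergent error bound under a nondegeneracy condition and geometric hypotheses on the strictly active set. Their experiments indicate the order $\varepsilon^{1/4}$, and they ask how nondegeneracy can be avoided.

An optimization method needs such estimates at all controls it may visit, including those where contact components appear, merge or vanish. Free boundary theory does not supply them. Smooth dependence on the data is known near regular free boundaries [20]. The generic regularity theorems of [5, 12], see also [9], exclude singular points for almost every member of a monotone family. A change of topology along a path of controls, however, survives perturbation of the data.

In this article, we determine how regular $\hat J$ generically is across these events. We consider finite-dimensional controls and, for $d\ge3$, controls of class $C^\ell$, where $\ell$ is large depending on the desired exponents. For tracking objectives with bounded data and almost every continuous $\xi$, Theorem 7.2 gives the following bounds, uniformly on bounded sets of controls.

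| dimension | modulus of continuity of $\hat J'$ | $H^1$-error of the adjoint state |
|---|---|---|
| $d=2$ | $1/\lvert\log t\rvert$ | $\lvert\log\varepsilon\rvert^{-1/2}$ |
| $d=3$ | $t^\alpha$, $\alpha<1/2$ | $\varepsilon^{\beta/2}$, $\beta<1/2$ |
| $d\ge4$ | $t^\alpha$, $\alpha<1$ | $\varepsilon^{\beta/2}$, $\beta<1/2$ |

One function $\xi$ serves all controls, no average over $\xi$ is taken, and the obstacle may be smooth. The theorem also covers $\xi\in C^s$ for any integer $s\geq0$, with exponents depending on $s$. Section 8 shows that the first two rows are optimal, apart from the endpoints for $d=3$. An exceptional set of loads is unavoidable, since the example in [16, Sec. 9] has a weakly active circle.

The proof rests on the following observation. If the derivative changes markedly under a small change of the load, then a set of substantial capacity is almost weakly active. Points have zero capacity, so this set splits into many separated pieces. Each piece imposes its own condition on the load. For a random load, all these conditions hold together so rarely that we can take a union bound over the controls.

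The counting step is a quantitative form of the principle that convex functions have $k$-dimensional subdifferentials only on sets of codimension $k$ [1, 21]. Combining random perturbations with covering numbers follows [7]. Measuring sets by their torsion functions is standard in shape optimization [3].

Section 2 reduces the problem to two scalar moduli. Section 3 contains the splitting argument and section 4 the probability estimate. They are combined in section 5. Section 6 treats the discretization, section 7 states the main result, and section 8 proves the lower bounds.

**Notation.** After scaling, we assume $\Omega\subseteq Q_0:=[0,1]^d$. Functions in $H_0^1(\Omega)$ are extended by zero, and $\|v\|:=\|\nabla v\|_{L^2}$. We use quasi-continuous representatives, and inclusions between quasi-open sets hold up to capacity zero. For quasi-open $D\subseteq\Omega$, the space $H_0^1(D)$ consists of the $v\in H_0^1(\Omega)$ vanishing q.e. outside $D$; see [15, Sec. 2]. Dyadic cubes are closed and contained in $Q_0$. We set

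$$\Gamma(r):=\begin{cases}r^{2-d},&d\ge3,\\ \log(20/r),&d=2,\end{cases}\qquad M_\gamma(t):=\begin{cases}t^\gamma,&d\ge3,\\ 1/\log(2+1/t),&d=2.\end{cases}$$

## 2. Properties of the continuous problem

### 2.1. Dirichlet problems on quasi-open sets

For $g\in H^{-1}(\Omega)$, let $R_Dg\in H_0^1(D)$ solve $\langle-\Delta R_Dg,\varphi\rangle=\langle g,\varphi\rangle$ for all $\varphi\in H_0^1(D)$. The torsion function is $w_D:=R_D1$. By symmetry, $\int R_Dg=\langle g,w_D\rangle$.

We use the maximum principle in the following form. Let $v\in H^1(\Omega)$ have its negative part in $H_0^1(D)$, and let $\int\nabla v\cdot\nabla\varphi\ge0$ for all nonnegative $\varphi\in H_0^1(D)$. Then $v\ge0$, as testing with the negative part shows.

In particular, $0\le w_D\le x_1(1-x_1)/2\le1/8$, and $R_{D'}-R_D$ preserves nonnegativity if $D\subseteq D'$. Moreover, $R_Dg$ is the orthogonal projection of $R_{D'}g$ onto $H_0^1(D)$. For bounded $g$, these facts give

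$$|R_{D'}g-R_Dg|\le\|g\|_{L^\infty}(w_{D'}-w_D),\tag{2.1}$$

$$\|R_{D'}g-R_Dg\|^2=\int g\,(R_{D'}g-R_Dg)\le\|g\|_{L^\infty}^2\int(w_{D'}-w_D).\tag{2.2}$$

### 2.2. Two moduli associated with the inactive set

The map $y\colon H^{-1}(\Omega)\to H_0^1(\Omega)$ is increasing and has Lipschitz constant one [17, Ch. 4]. We write

$$I(\zeta):=\{y(\zeta)>\psi\},\qquad I^t(\zeta):=\{y(\zeta)>\psi+t\},\qquad\lambda(\zeta):=-\Delta y(\zeta)-\zeta.$$

The multiplier $\lambda(\zeta)$ is nonnegative and annihilates $H_0^1(I(\zeta))$. For $t>0$, define

$$\omega(\zeta,t):=\int\big(w_{I(\zeta+t)}-w_{I(\zeta-t)}\big),\qquad\vartheta(\zeta,t):=\int\big(w_{I(\zeta)}-w_{I^t(\zeta)}\big).$$

Both quantities lie in $[0,1]$ and are nondecreasing in $t$. The first controls the variation of the derivative, and the second controls the discretization error.

**Lemma 2.1.** *For $\zeta,g\in H^{-1}(\Omega)$,*

$$R_{I(\zeta)}g\le y(\zeta+g)-y(\zeta)\le R_{I(\zeta+g)}g.\tag{2.3}$$

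*If $\|g\|_{L^\infty}\le t$, then $T:=R_{I(\zeta+g)}-R_{I(\zeta)}$ satisfies*

$$\|T\|_{\mathcal L(L^\infty,L^1)}\le2\omega(\zeta,t),\qquad\|T\|^2_{\mathcal L(L^\infty,H_0^1)}\le4\omega(\zeta,t),$$

*and $\|y(\zeta+g)-y(\zeta)-R_{I(\zeta)}g\|_{L^1}\le2t\,\omega(\zeta,t)$.*

*Proof.* The function $v:=y(\zeta+g)-y(\zeta)-R_{I(\zeta)}g$ is nonnegative q.e. outside $I(\zeta)$. On $H_0^1(I(\zeta))$ we have $-\Delta v=\lambda(\zeta+g)\geq0$. Hence $v\ge0$. Exchanging the two loads gives the second inequality in (2.3).

If $\|g\|_{L^\infty}\le t$, both inactive sets lie between $I(\zeta-t)$ and $I(\zeta+t)$. Comparing each with $I(\zeta-t)$ by (2.1) and (2.2) bounds $T$. Finally, $0\le v\le Tg$. ∎

## 3. Splitting the layer between two quasi-open sets

Fix quasi-open sets $D^-\subseteq D^+\subseteq\Omega$. For closed $E\subseteq\mathbb R^d$, put

$$D_E:=D^-\cup(D^+\setminus E),\qquad z_E:=w_{D^+}-w_{D_E}\ge0,\qquad m(E):=\int z_E.$$

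Thus $m(E)$ measures the part of $D^+\setminus D^-$ inside $E$, and $m(Q_0)=\int(w_{D^+}-w_{D^-})$. The constants in this section depend only on $d$.

**Lemma 3.1.** *We have $m(E\cup E')\le m(E)+m(E')$, and $z_E$ is subharmonic in $\mathbb R^d\setminus E$.*

*Proof.* The function $z_E$ is orthogonal to $H_0^1(D_E)$, and $D_{E\cup E'}=D_E\cap D_{E'}$. Hence $v:=z_E+z_{E'}-z_{E\cup E'}$ is orthogonal to $H_0^1(D_{E\cup E'})$. It equals $z_{E'}$ outside $D_E$ and $z_E$ outside $D_{E'}$. The maximum principle gives $v\ge0$.

Let $0\le\varphi\in C_c^\infty(\mathbb R^d\setminus E)$. Testing with $\min\{\varphi,nz_E\}\in H_0^1(D_E)$ yields

$$\int_{\{nz_E\ge\varphi\}}\nabla z_E\cdot\nabla\varphi\le0.$$

Since $\nabla z_E=0$ a.e. on $\{z_E=0\}$, the limit $n\to\infty$ proves the second claim. ∎

Fix $\chi\in C_c^\infty(B_{2\sqrt d}(0))$ with $0\le\chi\le1$ and $\chi=1$ on $B_{3\sqrt d/2}(0)$. For a dyadic cube $Q$ with center $x_Q$ and side $\rho$, set

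$$\chi_Q(x):=\chi\Big(\frac{x-x_Q}\rho\Big),\qquad g_Q:=\frac{\chi_Q}{\rho^d\,\Gamma(\rho)},\qquad\text{so that}\quad\int g_Q\le\frac C{\Gamma(\rho)}.\tag{3.1}$$

**Lemma 3.2.** *There is $C_1\ge1$ such that every dyadic cube $Q$ of side $\rho$ satisfies*

$$m(Q)\le C_1\langle g_Q,z_Q\rangle,\qquad m(Q)\le C_1/\Gamma(\rho).\tag{3.2}$$

*If $Q'$ has the same side and $|x_Q-x_{Q'}|\ge L$, where $4\sqrt d\rho\le L\le1$, then*

$$\langle g_{Q'},z_Q\rangle\le C_1\frac{\Gamma(L)}{\Gamma(\rho)}\langle g_Q,z_Q\rangle.\tag{3.3}$$

*Proof.* Let $R:=\sqrt d\rho$. If $3R/4<|x-x_Q|<5R/4$, the ball $B_{R/4}(x)$ misses $Q$ and lies in $\{\chi_Q=1\}$. On this annulus, the mean value inequality gives

$$z_Q\le C\rho^{-d}\int\chi_Qz_Q=C\,\Gamma(\rho)\langle g_Q,z_Q\rangle.$$

The function $\Gamma(|x-x_Q|)$ is positive and harmonic in $\Omega\setminus\overline{B_R(x_Q)}$, and it is comparable to $\Gamma(\rho)$ on the annulus. By the maximum principle,

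$$z_Q(x)\le C\langle g_Q,z_Q\rangle\,\Gamma(|x-x_Q|)\quad\text{a.e. in }\Omega\setminus B_R(x_Q).\tag{3.4}$$

We integrate (3.4) and add $\int_{B_R(x_Q)}z_Q\le\rho^d\Gamma(\rho)\langle g_Q,z_Q\rangle$. This proves the first bound in (3.2). The second follows from $z_Q\le1$ and (3.1).

On the support of $g_{Q'}$ we have $|x-x_Q|\ge L/2\ge R$. Thus (3.4) and (3.1) give (3.3). ∎

The next lemma extracts many weakly interacting pieces from a cube in which $m$ does not concentrate.

**Lemma 3.3.** *Let $Q$ be a dyadic cube of side $r$ with $m(Q)>0$. Let $k\in\mathbb N$, and let $b$ and $1/\rho$ be powers of two. Assume that*

1. *each dyadic subcube $P\subseteq Q$ of side $r/b$ has $m(P)\le m(Q)/(2^{d+1}k)$;*
2. *$4\sqrt d\rho\le r/b$ and $2C_1k\,\Gamma(r/b)\le\Gamma(\rho)$.*

*Then there are distinct dyadic cubes $Q_1,\dots,Q_k\subseteq Q$ of side $\rho$ with*

$$\langle g_{Q_i},z_{Q_i}\rangle-\sum_{l\ne i}\langle g_{Q_l},z_{Q_i}\rangle\ge\frac{m(Q)}{4C_1}\Big(\frac\rho r\Big)^d,\qquad i=1,\dots,k.\tag{3.5}$$

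*Proof.* By subadditivity, $\sum_Pm(P)\ge m(Q)$. The cubes with $m(P)<m(Q)/(2b^d)$ contribute at most $m(Q)/2$ to this sum. By the first assumption, there are at least $2^dk$ other cubes. Among these, $k$ have grid coordinates of the same parities, and hence mutual distances at least $r/b$.

By subadditivity again, each of these $k$ cubes contains a dyadic cube $Q_i$ of side $\rho$ with $m(Q_i)\ge\frac12m(Q)(\rho/r)^d$. By (3.3) and the second assumption, the left-hand side of (3.5) is at least $\frac12\langle g_{Q_i},z_{Q_i}\rangle$. Now apply (3.2). ∎

## 4. Loads with many approximate subgradients

### 4.1. Approximate subgradients

The functional $F(\zeta):=\int y(\zeta)$ has Lipschitz constant at most $\|w_\Omega\|\le1$ on $H^{-1}(\Omega)$. For $\mu\ge0$, let

$$\partial_\mu F(\zeta):=\{w\in H_0^1(\Omega)\mid F(\zeta+g)\ge F(\zeta)+\langle g,w\rangle-\mu\ \ \forall\,g\in H^{-1}(\Omega)\}.$$

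The Lipschitz bound implies $\|w\|\le1$ for each such $w$. It also gives

$$\partial_\mu F(\zeta)\subseteq\partial_{3\mu}F(\zeta')\quad\text{if }\|\zeta-\zeta'\|_{H^{-1}}\le\mu.\tag{4.1}$$

**Lemma 4.1.** *Let $Q$ be a dyadic cube of side $\rho$. Both $w_{D^+}$ and $w_{D^+}-z_Q$ belong to $\partial_\mu F(\zeta)$ in each of the following cases:*

1. *$D^\pm=I(\zeta\pm t)$ and $\mu=3t\,\omega(\zeta,t)$;*
2. *$D^+=I(\zeta)$, $D^-=I^t(\zeta)$ and $\mu=C_2t/\Gamma(\rho)$, where $C_2=C_2(d)$.*

*Proof.* 1. Write $y^\pm,\lambda^\pm,F^\pm$ for the quantities at $\zeta\pm t$, and put $w^\pm:=w_{D^\pm}$. Let $D$ be quasi-open with $D^-\subseteq D\subseteq D^+$. The function

$$v:=y(\zeta+g)-y^--R_D(g+t-\lambda^-)$$

is nonnegative outside $D$, and $-\Delta v=\lambda(\zeta+g)$ on $H_0^1(D)$. Hence $v\ge0$, and integration gives

$$F(\zeta+g)\ge F^-+t\int w_D+\langle g,w_D\rangle-\langle\lambda^-,w_D\rangle.$$

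By (2.3), $F(\zeta)-F^-\le t\int w^+$. Therefore $F^-+t\int w_D\ge F(\zeta)-t\,\omega(\zeta,t)$.

Next, $y^+-y^-\in H_0^1(D^+)$, and $F^+-F^-\ge2t\int w^-$ by (2.3). Thus

$$\langle\lambda^-,w^+\rangle=\langle\lambda^--\lambda^+,w^+\rangle=2t\int w^+-(F^+-F^-)\le2t\,\omega(\zeta,t).\tag{4.2}$$

Since $\langle\lambda^-,w_D\rangle\le\langle\lambda^-,w^+\rangle$, we obtain $w_D\in\partial_\mu F(\zeta)$. Take $D=D^+$ and $D=D_Q$.

2. By (2.3), $w_{D^+}\in\partial_0F(\zeta)$. The function $v:=y(\zeta+g)-y(\zeta)-R_{D_Q}g$ satisfies $-\Delta v\ge0$ on $H_0^1(D_Q)$. It is nonnegative outside $D^+$, and it is at least $-t$ on $D^+\setminus D_Q\subseteq Q\setminus I^t(\zeta)$. The Lipschitz function

$$\Psi(x):=\min\{1,\Gamma(|x-x_Q|)/\Gamma(\sqrt d\rho)\}$$

is positive and superharmonic in $\Omega$, and it equals one on $Q$. The maximum principle gives $v+t\Psi\ge0$. We integrate and use $\int_\Omega\Psi\le C_2/\Gamma(\rho)$. ∎

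**Definition 4.2.** Let $\mathcal Q=(Q_1,\dots,Q_k)$ be distinct dyadic cubes of equal side, and let $\sigma,\mu>0$. We denote by $\Sigma(\mathcal Q,\sigma,\mu)$ the set of $\zeta\in H^{-1}(\Omega)$ for which there are $w,z_1,\dots,z_k\in H_0^1(\Omega)$ such that, for all $i$,

$$0\le z_i\le w\le1,\qquad w,\ w-z_i\in\partial_\mu F(\zeta),\qquad\langle g_{Q_i},z_i\rangle-\sum_{l\ne i}\langle g_{Q_l},z_i\rangle\ge\sigma.$$

This set is closed. Indeed, along a convergent sequence of loads, the functions $w,z_i$ are bounded in $H_0^1(\Omega)$, and all conditions pass to weak limits.

### 4.2. Random perturbations of the load

Fix an integer $s\ge0$ and put $a(2^{-j}):=2^{-sj}(1+j)^{-2}$. For the dyadic cubes $Q$, with sides $\rho_Q$, let $X_Q$ be independent and uniformly distributed in $[-1,1]$. Define

$$\Xi:=\sum_Qa(\rho_Q)X_Q\chi_Q.$$

The supports on each level have bounded overlap. Hence the series converges in $C^s(Q_0)$, uniformly in the coefficients, and the law of $\Xi$ has compact support.

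We call a Borel set $\mathcal Z\subseteq C^s(Q_0)$ *negligible* if $\mathbb P(\xi_0+\Xi\in\mathcal Z)=0$ for every $\xi_0\in C^s(Q_0)$. "Almost every $\xi$" means every $\xi$ outside a negligible set. The complement of a negligible set is prevalent in the sense of [8], and in particular dense.

**Lemma 4.3.** *Let the $k$ cubes in $\mathcal Q$ have side $\rho$. For every $\zeta\in H^{-1}(\Omega)$,*

$$\mathbb P\big(\zeta+\Xi\in\Sigma(\mathcal Q,\sigma,\mu)\big)\le\Big(\frac{C_3\,k\,\mu}{\sigma^2a(\rho)\rho^d\,\Gamma(\rho)^2}\Big)^k,\qquad C_3=C_3(d).$$

*Proof.* By (3.1), we may assume $\sigma\le C/\Gamma(\rho)$, since otherwise $\Sigma$ is empty. Condition on all coefficients except $X_{Q_1},\dots,X_{Q_k}$. The load is then

$$\zeta_v=\zeta'+\sum_lv_lg_{Q_l},$$

where $\zeta'$ is fixed and $v$ is uniformly distributed in a cube of side $2a(\rho)\rho^d\Gamma(\rho)$ in $\mathbb R^k$.

For each $v$ with $\zeta_v\in\Sigma$, choose $w,z_i$ as in Definition 4.2 and put $p(v):=(\langle g_{Q_l},w\rangle)_l$. These vectors lie in $[0,C/\Gamma(\rho)]^k$. Cover this box by at most $(Ck/(\sigma\Gamma(\rho)))^k$ cells of side $\sigma/(2k)$.

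Suppose $p(v)$ and $p(v')$ lie in one cell. After exchanging $v$ and $v'$ if necessary, there is an $i$ with $v_i'-v_i=-|v'-v|_\infty$. Let $w,z_i$ belong to $v$, and let $w'$ belong to $v'$. Adding the inequalities for $w-z_i\in\partial_\mu F(\zeta_v)$ and $w'\in\partial_\mu F(\zeta_{v'})$ gives

$$2\mu\ge\langle\zeta_{v'}-\zeta_v,w-w'\rangle-\langle\zeta_{v'}-\zeta_v,z_i\rangle\ge\Big(-\frac\sigma2+\sigma\Big)|v'-v|_\infty.$$

So the parameters $v$ assigned to one cell lie in a cube of side $4\mu/\sigma$. The closed set $\{v\mid\zeta_v\in\Sigma\}$ therefore has measure at most $(Ck\mu/(\sigma^2\Gamma(\rho)))^k$. We divide by the volume of the parameter cube and apply Fubini's theorem. ∎

## 5. Estimates for the moduli on compact sets of loads

For $d\ge3$, set

$$\alpha^*:=\min\Big\{1,\frac{d-2}{s+2}\Big\},\qquad\beta^*:=\min\Big\{\frac12,\frac{d-2}{s+2}\Big\},\tag{5.1}$$

and fix $0<\alpha<\alpha^*$ and $0<\beta<\beta^*$. For $d=2$, the indices $\alpha,\beta$ play no role. Let $\operatorname{cov}(K,t)$ be the least number of $H^{-1}$-balls of radius $t$ that cover $K$.

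**Theorem 5.1.** *There is $\kappa=\kappa(d,s,\alpha,\beta)>0$ with the following property. Let $K\subseteq H^{-1}(\Omega)$ satisfy, as $t\to0$,*

- *$\log\operatorname{cov}(K,t)=O(t^{-\kappa})$ if $d\ge3$;*
- *$\operatorname{cov}(K,t)=O(t^{-N})$ for some $N\in\mathbb N$ if $d=2$.*

*Then, for almost every $\xi\in C^s(Q_0)$, there is a constant $C$ such that*

$$\omega(\zeta+\xi,t)\le CM_\alpha(t),\qquad\vartheta(\zeta+\xi,t)\le CM_\beta(t)\qquad\forall\,\zeta\in K,\ t>0.$$

*Proof.* We treat the two moduli in parallel. For a given load, let $D^\pm$ be as in case 1 or case 2 of Lemma 4.1. Then $\delta:=m(Q_0)$ equals $\omega$ or $\vartheta$, respectively. Write $(\gamma,\gamma^*)$ for $(\alpha,\alpha^*)$ in case 1 and for $(\beta,\beta^*)$ in case 2. Since the moduli are monotone and bounded, it suffices to consider small $t\in\{2^{-j}\mid j\in\mathbb N\}$.

*Step 1: Reduction.* For each such $t$, we will construct a threshold $\delta_t\le CM_\gamma(t)$ and a finite list $\mathcal L_t$ of triples $(\mathcal Q,\sigma,\mu)$. They will be independent of the load and have two properties. First, every load with $\delta>\delta_t$ lies in $\Sigma(\mathcal Q,\sigma,\mu)$ for some triple in $\mathcal L_t$. Second,

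$$\sum_t\sum_{\mathcal L_t}\operatorname{cov}(K,\mu)\,\Theta^k<\infty,\qquad\text{where }\Theta:=\frac{3C_3k\mu}{\sigma^2a(\rho)\rho^d\Gamma(\rho)^2}.\tag{5.2}$$

Suppose this is done. For each triple, fix a minimal covering of $K$ by balls of radius $\mu$. Let $\mathcal E_t$ be the closed set of all $\xi$ such that $\zeta'+\xi\in\Sigma(\mathcal Q,\sigma,3\mu)$ for some triple in $\mathcal L_t$ and some center $\zeta'$ of its covering.

Lemma 4.3 is uniform in the load. By (5.2) and the Borel–Cantelli lemma, $\limsup_{t\to0}\mathcal E_t$ is therefore negligible. If $\xi\notin\mathcal E_t$, then (4.1) and the first property give $\delta\le\delta_t$ at every load in $K+\xi$. This proves the theorem.

In the construction, $\eta\in(0,1/2]$ is a parameter and $b$ is the power of two in $[t^{-\eta},2t^{-\eta})$.

*Step 2: The list for $d\ge3$.* Put $\delta_t:=t^\gamma$ and suppose $\delta>\delta_t$. Choose $\delta_0\in2^{\mathbb Z}$ with $\delta_0\le\delta<2\delta_0$.

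By (3.2), $m(Q)\rho_Q^{-\eta}\le C_1\rho_Q^{d-2-\eta}$, which tends to zero with $\rho_Q$. Hence some dyadic cube $Q$, of side $r$, maximizes $m(Q)\rho_Q^{-\eta}$. Comparison with $Q_0$ gives

$$m(Q)\ge\delta_0r^\eta,\qquad r^{d-2-\eta}\ge\delta_0/C_1.\tag{5.3}$$

By maximality, every subcube $P$ of side $r/b$ has $m(P)\le b^{-\eta}m(Q)$. Put

$$k:=\lfloor2^{-d-1}b^\eta\rfloor,\qquad\rho:=r/b^2.$$

For small $t$ we have $k\ge1$, $b\ge4\sqrt d$ and $2C_1k\le b^{d-2}$. So Lemma 3.3 applies. Together with Lemma 4.1, it places the load in $\Sigma(\mathcal Q,\sigma,\mu)$, where

$$\sigma:=\frac{\delta_0r^\eta}{4C_1b^{2d}},\qquad\mu:=\begin{cases}6t\delta_0&\text{in case 1},\\ C_2t\rho^{d-2}&\text{in case 2}.\end{cases}$$

Let $\mathcal L_t$ consist of these triples for all $\delta_0\in2^{\mathbb Z}\cap[t^\gamma/2,1]$, all dyadic cubes $Q$ whose side satisfies the second inequality in (5.3), and all $k$-tuples of distinct subcubes of side $r/b^2$.

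*Step 3: Summability for $d\geq3$.* Since $\delta_0\ge t/2$ and $\eta\le1/2$, the second inequality in (5.3) implies

$$r\ge c\,t^2,\qquad r\ge c\,\delta_0^{1/(d-2)}t^{2\eta}.$$

Consequently, for small $t$,

$$\#\mathcal L_t\le Ct^{-2d-1}b^{2dk},\qquad\mu\ge t^{3d},\qquad c\,t^{-\eta^2}\le k\le t^{-\eta},$$

$$\sigma\ge c\,\delta_0t^{(2d+2)\eta},\qquad c\,\delta_0^{1/(d-2)}t^{4\eta}\le\rho\le1,\qquad a(\rho)\ge\rho^st^\eta.$$

Inserting these bounds and $\rho^d\Gamma(\rho)^2=\rho^{4-d}$ into the definition of $\Theta$ gives

$$b^{2d}\Theta\le t^{1-C\eta}\cdot\begin{cases}\delta_0^{-1}\rho^{d-4-s}&\text{in case 1},\\ \delta_0^{-2}\rho^{2d-6-s}&\text{in case 2}.\end{cases}$$

If the exponent of $\rho$ is nonnegative, we use $\rho\le1$. Otherwise we use the lower bound for $\rho$, which produces the power $\delta_0^{-(s+2)/(d-2)}$ in both cases. By (5.1), there is thus $C_4=C_4(d,s)$ such that, for small $t$,

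$$b^{2d}\Theta\le t^{1-C_4\eta}\,\delta_0^{-1/\gamma^*}\le Ct^{1-\gamma/\gamma^*-C_4\eta}.$$

Fix $\eta$ with $C_4\eta<1-\gamma/\gamma^*$ in both cases, and put $\kappa:=\eta^2/(6d)$. Then $b^{2d}\Theta\le1/2$ for small $t$. The inner sum in (5.2) is at most

$$Ct^{-2d-1}\exp\big(Ct^{-\eta^2/2}-c\,t^{-\eta^2}\big),$$

which is summable.

*Step 4: The case $d=2$.* Put

$$k:=2N+2,\quad j:=\lceil4C_1k\rceil,\quad\eta:=\frac1{3j(s+8)},\quad\rho:=b^{-j},\quad\delta_t:=\frac{8C_1k}{\eta|\log t|}.$$

Suppose $\delta>\delta_t$. By (3.2), every dyadic square $P$ of side $1/b$ satisfies

$$m(P)\le\frac{C_1}{\eta|\log t|}\le\frac\delta{8k}.$$

For $b\ge20$, we also have $4\sqrt2\rho\le1/b$ and $\Gamma(\rho)\ge j\log b\ge2C_1k\,\Gamma(1/b)$. So Lemma 3.3 applies with $Q=Q_0$. By Lemma 4.1, the load lies in $\Sigma(\mathcal Q,\sigma,\mu)$ with

$$\sigma:=\rho^2/|\log t|,\qquad\mu:=\max\{3,C_2\}\,t.$$

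Let $\mathcal L_t$ consist of these triples for the at most $\rho^{-2k}$ choices of $\mathcal Q$. Since $a(\rho)\Gamma(\rho)^2\ge c\rho^s$, we have for small $t$

$$\rho^{-2}\Theta\le Ct|\log t|^2\rho^{-s-8}\le Ct^{2/3}|\log t|^2\le t^{1/2}.$$

The inner sum in (5.2) is at most $Ct^{-N+k/2}=Ct$, which is summable. ∎

## 6. Discrete approximation of the adjoint state

Let $y_n\in H_0^1(\Omega)\cap C(\overline\Omega)$ satisfy $\|y(\zeta)-y_n\|_{L^\infty}\le\varepsilon_n$, where $0<\varepsilon_n\to0$. As in [13] and [16, Sec. 5], put

$$I_n:=\{y_n>\psi+\varepsilon_n\}.$$

Then $I^{2\varepsilon_n}(\zeta)\subseteq I_n\subseteq I(\zeta)$, so (2.2) gives

$$\|R_{I(\zeta)}g-R_{I_n}g\|^2\le\|g\|_{L^\infty}^2\,\vartheta(\zeta,2\varepsilon_n).\tag{6.1}$$

In [16], the Dirichlet problem for the adjoint state is solved exactly. Under the following assumption, we can discretize it as well.

**Assumption 6.1.** The set $\Omega$ is a convex polytope, $\psi\in C(\overline\Omega)$, $\psi<0$ on $\partial\Omega$, and $\Delta\psi\in L^\infty(\Omega)$. We are given conforming, uniformly shape-regular simplicial meshes with mesh sizes $h_n\le\sqrt{\varepsilon_n}$.

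Let $\mathbb V_n\subseteq H_0^1(I_n)$ be the space of continuous piecewise affine functions that vanish on $\partial\Omega$ and on every simplex meeting $\Omega\setminus I_n$. The next proof uses translations in the manner of [18].

**Lemma 6.2.** *Let Assumption 6.1 hold, and let $\|\zeta\|_{L^\infty}\le\Lambda$ and $\|g\|_{L^\infty}\le1$. For $n\ge n_0$,*

$$\inf_{v\in\mathbb V_n}\|R_{I(\zeta)}g-v\|^2\le C\big(\vartheta(\zeta,C\varepsilon_n)+h_n\big).$$

*Here $C$ and $n_0$ may depend on $\Lambda$, but not otherwise on $\zeta$, $g$ or $y_n$.*

*Proof.* Write $y=y(\zeta)$, $I=I(\zeta)$, $q=R_Ig$, $h=h_n$ and $\varepsilon=\varepsilon_n$. Since $y\ge-\Lambda w_\Omega$, there are a compact set $E\subseteq\Omega$ and a number $c_0>0$, independent of $\zeta$, with $y-\psi\ge c_0$ outside $E$.

The Lewy–Stampacchia inequality [17, Ch. 5],

$$0\le\lambda(\zeta)\le(-\Delta\psi-\zeta)_+,\tag{6.2}$$

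gives $|\Delta(y-\psi)|\le C$. At a point $x\in\Omega\setminus I_n$ we have $(y-\psi)(x)\le2\varepsilon$, so $x\in E$ for large $n$. Harnack's inequality [6, Thms. 8.17, 8.18] then gives $y-\psi\le C_5\varepsilon$ on $B_{3\sqrt\varepsilon}(x)$. Hence $D:=I^{C_5\varepsilon}(\zeta)$ has distance at least $3h$ from $\Omega\setminus I_n$.

Fix $\Phi\in C_c^\infty(\Omega)$ with $\Phi=1$ near $E$. The function $g_1:=\Phi g-2\nabla\Phi\cdot\nabla q-q\Delta\Phi$ is bounded in $L^2(\Omega)$, and

$$\Phi q=R_Ig_1,\qquad(1-\Phi)q=R_\Omega(g-g_1).$$

Since $\Omega$ is convex, $(1-\Phi)q$ is bounded in $H^2(\Omega)$.

Put $p:=\Phi R_Dg$. By (2.2), $\|p-\Phi q\|^2\le C\vartheta(\zeta,C_5\varepsilon)$. For $|z|\le h$ and large $n$, the translate $p_z:=p(\cdot+z)$ lies in $H_0^1(I)$ and has the same norm as $p$. Thus

$$\|p_z-\Phi q\|^2-\|p-\Phi q\|^2=-2\int g_1(p_z-p)\le Ch.$$

It follows that $\tau:=\sup_{|z|\le h}\|p_z-p\|$ satisfies $\tau^2\le C(\vartheta(\zeta,C_5\varepsilon)+h)$.

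A mollification $\tilde p$ of $p$ at scale $h$ satisfies $\|p-\tilde p\|+h\|\nabla^2\tilde p\|_{L^2}\le C\tau$. Let $\Pi$ be the Scott–Zhang operator [19], which is $H^1$-stable and satisfies $\|v-\Pi v\|\le Ch\|v\|_{H^2}$. Then $\|p-\Pi p\|\le C(\tau+h)$, and the interpolation error of $(1-\Phi)q$ is $O(h)$.

For large $n$, both $p$ and $(1-\Phi)q$ vanish within distance $3h$ of $\Omega\setminus I_n$. By the locality of $\Pi$, the function $\Pi(p+(1-\Phi)q)$ belongs to $\mathbb V_n$. It satisfies the asserted bound. ∎

## 7. Main result

**Assumption 7.1.** The objective has the form

$$J(y,u)=\int_\Omega\Big(\frac\nu2y^2+g_0y\Big)+J_0(u),$$

where $\nu\ge0$, $g_0\in L^\infty(\Omega)$, and $J_0$ has a Fréchet derivative that is Lipschitz on bounded sets. In addition, one of the following holds.

1. $U=\mathbb R^N$, and $f\colon U\to L^\infty(\Omega)$ has a locally Lipschitz derivative.
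2. $d\ge3$, $U=C^\ell(Q_0)$ with an integer $\ell\ge d/\kappa$, and $f(u)=f_0+u|_\Omega$ with $f_0\in L^\infty(\Omega)$. Here $\kappa$ is the number from Theorem 5.1.

For $\zeta=f(u)+\xi$, the adjoint state is $q(u):=R_{I(\zeta)}J_y(S(u),u)$. Given discrete states $y_n(u)$, put $q_n(u):=R_{I_n}J_y(y_n(u),u)$. Under Assumption 6.1, let $q_n^h(u)$ be the Galerkin solution in $\mathbb V_n$ with the same right-hand side.

**Theorem 7.2.** *Let $d\ge2$ and let $s\ge0$ be an integer. If $d\geq3$, let $0<\alpha<\alpha^*$ and $0<\beta<\beta^*$, with $\alpha^*,\beta^*$ from (5.1). Suppose Assumption 7.1 holds. Then, for almost every $\xi\in C^s(Q_0)$ and every bounded set $B\subseteq U$, the following statements are true.*

1. *The maps $S\colon U\to H_0^1(\Omega)$ and $\hat J\colon U\to\mathbb R$ are continuously Fréchet differentiable on all of $U$, with*
$$S'(u)=R_{I(f(u)+\xi)}f'(u),\qquad\hat J'(u)=f'(u)^*q(u)+J_0'(u).$$

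2. *For all distinct $u,v\in B$,*
$$\|\hat J'(u)-\hat J'(v)\|_{U^*}+\|S'(u)-S'(v)\|_{\mathcal L(U,L^1)}+\|S'(u)-S'(v)\|^2_{\mathcal L(U,H_0^1)}\le CM_\alpha(\|u-v\|_U).$$

3. *If $\|S(u)-y_n(u)\|_{L^\infty}\le\varepsilon_n\to0$ for all $u\in B$, then*
$$\sup_{u\in B}\|q(u)-q_n(u)\|^2\le CM_\beta(\varepsilon_n).$$
*Under Assumption 6.1, the same bound holds for $q_n^h(u)$ and all large $n$.*

*The constant $C$ may depend on $\xi$ and $B$, but not on $u$, $v$ or $n$.*

*Proof.* It suffices to treat the countably many balls $B$ of integer radius about the origin. Let $K:=f(B)$. In the first case of Assumption 7.1, $K$ is a Lipschitz image of $B$, so $\operatorname{cov}(K,t)=O(t^{-N})$. In the second case, $\log\operatorname{cov}(K,t)=O(t^{-d/\ell})$, because this bound holds for balls of $C^\ell(Q_0)$ in the uniform norm [10]. Hence Theorem 5.1 applies.

Use Lemma 2.1 with $\zeta=f(u)+\xi$ and $g=f(v)-f(u)$. It shows that $S$ is Fréchet differentiable with values in $L^1(\Omega)$ and has the stated derivative. Together with the Lipschitz continuity of $f'$, it also gives both estimates for $S'$.

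The identity

$$S(v)-S(u)=\int_0^1S'(u+t(v-u))(v-u)\,dt$$

holds in $L^1(\Omega)$. Since $S'$ is continuous in $\mathcal L(U,H_0^1)$, it holds in $H_0^1(\Omega)$, and $S$ is continuously differentiable into that space. The chain rule and the symmetry of $R_D$ give the formula for $\hat J'$.

By comparison, $|y(\zeta)|\le\|\psi_+\|_{L^\infty}+\|\zeta\|_{L^\infty}$. By (2.3), $S$ is Lipschitz from $B$ into $L^\infty(\Omega)$. Hence $J_y(S(u),u)=\nu S(u)+g_0$ is bounded and Lipschitz on $B$ with values in $L^\infty(\Omega)$. The $L^1$-estimate for $S'$ now gives the estimate for $\hat J'$.

Finally, replacing $S(u)$ by $y_n(u)$ in $J_y$ changes each adjoint solution by at most $\nu\varepsilon_n$ in norm. The bound for $q_n$ thus follows from (6.1). Since $\mathbb V_n\subseteq H_0^1(I(\zeta))$, the bound for $q_n^h$ follows from Céa's lemma, Lemma 6.2 and $h_n\le\sqrt{\varepsilon_n}\le CM_\beta(\varepsilon_n)$. ∎

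**Remark 7.3.** Let $d\ge3$ and $s=0$, let Assumption 6.1 hold, and suppose that $\varepsilon_n$ is of order $h_n^2$ up to logarithms. Then the fully discrete adjoint state converges in $H^1$ with any prescribed order below $h_n^{1/2}$, uniformly on bounded sets of controls. For distributed controls, the required $\ell$ depends on this order.

**Remark 7.4.** At each load $f(u)+\xi$ in Theorem 7.2, Lemma 2.1 shows that the directional derivative of $y$ equals $R_{I(\zeta)}$ in all bounded directions. By density, it is linear. The weakly active set therefore has capacity zero [15, Lem. 2.6].

If [16, Assumption 7.1] holds at such a load, then [16, Cor. 4.4] applies with $D_n=I_n$, by [16, Thm. 5.4, Lem. 7.2]. So the error bound of that paper tends to zero without either of the geometric alternatives in [16, Thm. 8.1].

## 8. Optimality in two and three dimensions

The first contact with the obstacle limits both moduli, whatever the bounded load.

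**Lemma 8.1.** *Let $\Omega$ and $\psi$ be as in Assumption 6.1, and let $\zeta\in L^\infty(\Omega)$. There are $u_0\in\mathbb R$ and $c>0$ such that, for $\zeta_0:=\zeta+u_0$ and all small $t>0$,*

$$\omega(\zeta_0,t)\ge\frac c{\Gamma(\sqrt t)},\qquad\vartheta(\zeta_0+t,t)\ge\frac c{\Gamma(\sqrt t)}.$$

*Proof.* For $u\in\mathbb R$, the function $v_u:=R_\Omega\zeta+uw_\Omega-\psi$ is continuous on $\overline\Omega$ and positive on $\partial\Omega$. It is positive everywhere for large $u$ and negative somewhere for very negative $u$. Let $u_0$ be the least $u$ with $v_u\ge0$. Then $v_{u_0}$ vanishes at some $x_0\in\Omega$.

Since $\Delta v_{u_0}$ is bounded, Harnack's inequality gives $v_{u_0}(x)\le C|x-x_0|^2$ near $x_0$. For $t>0$,

$$y(\zeta_0+t)-\psi=v_{u_0}+tw_\Omega,\qquad I(\zeta_0+t)=\Omega.$$

As $w_\Omega\le1/8$, the set $D:=I^t(\zeta_0+t)$ misses a ball $B_{c\sqrt t}(x_0)$. On this ball, $w_\Omega-w_D=w_\Omega\ge c$. By (2.2),

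$$\vartheta(\zeta_0+t,t)=\|w_\Omega-w_D\|^2\ge c\operatorname{cap}\big(B_{c\sqrt t}(x_0)\big)\ge c/\Gamma(\sqrt t).$$

Now let $\lambda:=\lambda(\zeta_0-t)$ with $t\le1$. By (6.2), $0\le\lambda\le C$. Evaluating $y(\zeta_0-t)\ge\psi$ at $x_0$ gives $(R_\Omega\lambda)(x_0)\ge tw_\Omega(x_0)$. The Green function with pole $x_0$ is at most $C\Gamma(|x-x_0|)$. Splitting the integral at radius $r$ yields

$$ct\le Cr^d\Gamma(r)+C\Gamma(r)\int\lambda.$$

Take $r=c'\sqrt t$ with small $c'$ if $d\ge3$, and $r=t$ if $d=2$. This gives $\int\lambda\ge ct/\Gamma(\sqrt t)$.

Since $y(\zeta_0-t)-\psi\ge v_{u_0-1}$, the support of $\lambda$ lies in a fixed compact subset of $\Omega$, on which $w_\Omega\ge c$. By (4.2),

$$2t\,\omega(\zeta_0,t)\ge\langle\lambda,w_\Omega\rangle\ge ct/\Gamma(\sqrt t).\qquad∎$$

**Example 8.2.** Let $\Omega$ and $\psi$ be as in Assumption 6.1. Take $U=\mathbb R$, $f(u)=u$ and $J(y,u)=\int y$. Let $\xi$ be any function for which Theorem 7.2 holds, and apply Lemma 8.1 with $\zeta=\xi$. Then

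$$\hat J'(u_0+t)-\hat J'(u_0-t)=\omega(\zeta_0,t)\ge\begin{cases}c/|\log t|,&d=2,\\ c\,t^{1/2},&d=3.\end{cases}$$

Suppose further that $\varepsilon_n$ is at least twice the actual error of the states, which is an admissible choice in Theorem 7.2. Then $I_n\subseteq I^{\varepsilon_n/2}(\xi+u)$. At $u=u_0+\varepsilon_n/2$, the best approximation of $q(u)$ in $H_0^1(I^{\varepsilon_n/2}(\xi+u))$ has squared error $\vartheta(\xi+u,\varepsilon_n/2)$. Hence

$$\|q(u)-q_n(u)\|\ge\begin{cases}c\,|\log\varepsilon_n|^{-1/2},&d=2,\\ c\,\varepsilon_n^{1/4},&d=3,\end{cases}$$

and the same holds for $q_n^h(u)$.

Thus the logarithmic bounds in Theorem 7.2 are optimal for every $s$. For $d=3$ and $s=0$, the thresholds $\alpha^*=\beta^*=1/2$ cannot be raised. In particular, the order $\varepsilon_n^{1/4}$ observed in [16] for one planar load cannot hold uniformly in the control for the approximations based on $I_n$.

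## Conclusion

For generic continuous perturbations of the load and the controls and objectives of Assumption 7.1, optimal control of the obstacle problem is a continuously differentiable problem. Its gradient has an explicit modulus of continuity and can be approximated uniformly on bounded sets of controls, without nondegeneracy. In two and three dimensions, no event along the control family is worse than the appearance of a single contact component, up to an arbitrarily small loss in the exponent for $d=3$.

The estimates are a priori, and their constants depend on the perturbation. We have not settled the endpoint exponents, the optimal exponents for $s>0$ and $d\ge3$, the least admissible smoothness $\ell$, or the case of distributed controls in the plane.
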